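# $\mathcal{VU}$-Structure and Saddle Avoidance for the Subgradient Method with Random Step Lengths and a Random Start

Claude

*Autonomous unpublished manuscript*

The subgradient method is run with exact subgradients from a random starting point. Its slowly decreasing nominal steps are multiplied by independent factors uniform on $(1,1+\varepsilon)$, where $\varepsilon>0$ is arbitrary. It is shown that the method almost surely avoids a strict saddle of a piecewise $C^3$ function under two conditions: the switching set varies regularly along the primal track, and zero is not a convex combination of $\dim\mathcal V$ active gradients. These conditions hold for strongly transversal max functions with zero in the relative interior of the subdifferential. They also hold at all critical points of almost every linear perturbation of a continuous piecewise polynomial function. For such perturbations and vanishing nonsummable steps, bounded iterates converge almost surely to a critical point with positive definite $\mathcal U$-Hessian. This point is a local minimizer if the function is subdifferentially regular there.

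AMS Subject Classification. Primary: 49J52, 90C26; Secondary: 65K05, 14P10

KEY WORDS: subgradient method, $\mathcal{VU}$-decomposition, strict saddle, random initialization.

## 1 Introduction

Suppose that a nonconvex function $f$ on $\mathbb R^n$ is to be minimized using a black box that returns one Clarke subgradient at each point. The simplest way to use it is the subgradient method

$$x_{k+1}=x_k-t_kg_k,\qquad g_k\in\overline\partial f(x_k).\tag{1}$$

When $f$ is smooth and the steps are short, a random starting point keeps (1) from converging to a strict saddle [11], [17]. We study the same question for nonsmooth $f$.

Near a typical critical point, nonsmoothness is organized along a manifold [12]. Mifflin and Sagastizábal [16] describe it by a smooth *primal track* and a $C^1$ *dual track* of tangential subgradients. Under regularity assumptions they show that proximal points land on the primal track, and they note that the critical point need not be a minimizer. Davis and Drusvyatskiy [7] used this landing property to prove that randomly started relaxed proximal methods avoid active strict saddles of weakly convex functions.

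The iterates of (1) do not land on the track. To see the resulting difficulty, take

$$f(u,v)=|v|+uv-\tfrac12u^2 .$$

The track is the $u$-axis, and the origin is a saddle. One step reads

$$u^+=(1+t)u-tv,\qquad v^+=v-t(\operatorname{sign}v+u).$$

The variable $v$ oscillates with amplitude of order $t$ and moves $u$ by amounts of order $t^2$. When $u$ is of order $t$, this is as strong as the repulsion $tu$. In turn, $u$ affects the pattern of signs of $v$. This feedback is discontinuous, so the stable manifold theorem does not apply.

The general results known for (1) overcome the feedback by adding noise. Bianchi, Hachem and Schechtman [3] treat weakly convex functions, and Davis, Drusvyatskiy and Jiang [8] treat subdifferentially regular ones. In both papers the noise has a nonvanishing component in the directions of negative curvature. The introduction of [8] leaves open how to obtain avoidance without such noise. Results without noise exist for particular objectives, such as shallow ReLU networks [6] and a robust recovery problem [5]. For nonregular functions, even noisy iterates can be attracted to points that have directions of linear descent [13], [14].

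The purpose of this paper is to show that, for a large class of piecewise smooth functions, the search directions can be left exact. It is enough to vary the step lengths by an arbitrarily small fixed percentage. Equivalently, for almost every step sequence within that percentage of a standard one, the deterministic method avoids the saddles from almost every starting point.

Theorem 5.2 gives the local result under conditions (S1)–(S3) below, with no convexity or subdifferential regularity. Theorem 5.4 applies it to almost every linear perturbation of any continuous piecewise polynomial function. Examples are $\ell_1$ losses of polynomial residuals and the square loss of a ReLU network of any depth. Maximum eigenvalue functions are not covered.

These results do not follow from [3] or [8]. Changing a step length perturbs (1) along $g_k$, and the tangential part of $g_k$ tends to zero at a saddle. Instead, we displace a trajectory slightly along the primal track and change its step lengths so that its oscillation across the track is reproduced. This cuts the feedback. The displacement then obeys the linearization of the dual track and grows, while the change of step lengths distorts probabilities by only a bounded factor. Compensating a perturbation by a change of the driving randomness is an idea from asymptotic coupling [10]. There it brings trajectories together, and here it separates them.

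Section 2 defines the structure and shows when it is present. Section 3 describes the motion across the primal track. The compensating steps are constructed in Section 4, and the main results are proved in Section 5. Section 6 gives two examples that delimit them.

We write $|\cdot|$ for the Euclidean norm. A point $x$ is *critical* if $0\in\overline\partial f(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Function structure and space decomposition

### 2.1 The method

The following assumptions hold throughout.

**(A1)** The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and it is $C^2$ on an open set $O$ whose complement is Lebesgue null.

**(A2)** The steps are $t_k=\eta_k\tau_k$. The nominal steps $\eta_k>0$ are deterministic and nonincreasing, with $\sum\eta_k=\infty$ and $\eta_{k+1}/\eta_k\to1$. The variables $x_0,\tau_0,\tau_1,\dots$ are independent, $x_0$ has a density, and each $\tau_k$ is uniform on $(1,1+\varepsilon)$.

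For instance, $\eta_k=c(k+1)^{-p}$ is allowed for $0\le p\le1$. The next observation is known in related forms; see [2].

**Lemma 2.1.** *Every $x_k$ has a density. In particular, $g_k=\nabla f(x_k)$ almost surely.*

*Proof.* For each $x\in O$, the matrix $I-t\nabla^2f(x)$ is singular for at most $n$ values of $t$. Hence, for almost every $t$, the map $x\mapsto x-t\nabla f(x)$ is a local diffeomorphism near almost every point. Preimages of null sets under such a map are null. Now use independence and induction. □

### 2.2 Track structure

Fix a point $\bar x$. The first condition is piecewise smoothness along a manifold.

**(S1)** There are finitely many $C^3$ functions $f_i$, $i\in I$, and a $C^3$ manifold $\mathcal M\ni\bar x$ of codimension $m$ such that, near $\bar x$,
$$f(x)\in\{f_i(x):i\in I\},\qquad f_i=f\ \text{ on }\mathcal M\ \text{ for all } i\in I.$$

Let $\bar U$ and $\bar V$ be orthonormal basis matrices for the tangent and normal spaces of $\mathcal M$ at $\bar x$. Let $\Pi$ be the nearest point projection onto $\mathcal M$, which is $C^2$. Write $\mathcal M=\{\varphi=0\}$ locally, with $\varphi$ of class $C^3$ and $D\varphi(\bar x)=\bar V^\top$. Then

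$$z=(u,v):=\big(\bar U^\top(\Pi(x)-\bar x),\ \varphi(x)\big)$$

is a $C^2$ chart. We identify points near $\bar x$ with their coordinates and put $B_\rho:=\{|u|<\rho,\ |v|<\rho\}$. Gradients $\nabla f_i$ are always taken with respect to $x$.

The second condition concerns the set where the active piece changes. For a set $S$, put $S_u:=\{v:(u,v)\in S\}$.

**(S2)** In a neighborhood of $\bar x$ there are a relatively closed set $S$ and a locally constant index map $\iota$, defined off $S$, with $f(z)=f_{\iota(z)}(z)$. Moreover, for all small $u,u',v$ and small $r\ge\delta>0$:

(a) if $v\in S_u$, then $\operatorname{dist}(v,S_{u'})\le C|v|\,|u-u'|$;

(b) the part of $S_u$ within distance $r$ of $v$ can be covered by $C(r/\delta)^{m-1}$ balls of radius $\delta$.

If $m=0$, we require $S=\emptyset$. By (b), $S$ is null near $\bar x$. The third condition is a form of strict complementarity.

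**(S3)** The point $\bar x$ is critical, but $0$ is not a convex combination of $m$ or fewer of the vectors $\nabla f_i(\bar x)$.

When (S1)–(S3) hold, we say that $f$ has *track structure* at $\bar x$.

### 2.3 Relation to $\mathcal{VU}$-decomposition

The set $\overline\partial f(\bar x)$ is the convex hull of some of the $\nabla f_i(\bar x)$ [18, Ch. 4]. All these gradients have the same tangential component, which vanishes by criticality. Put

$$b_i:=\bar V^\top\nabla f_i(\bar x).$$

Carathéodory's theorem and (S3) give

$$0\in\operatorname{conv}\{b_i:i\in I'\}\quad\Longrightarrow\quad\{b_i:i\in I'\}\text{ lies in no affine hyperplane of }\mathbb R^m.\tag{2}$$

Thus the normal and tangent spaces of $\mathcal M$ are the spaces $\mathcal V$ and $\mathcal U$ of [16]. The primal track $\chi(u)$ is the point with coordinates $(u,0)$. The dual track $\gamma(u)$ is the common tangential component of the gradients $\nabla f_i(\chi(u))$. As in [16, Cor. 4.3],

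$$\gamma=J\chi\,[J\chi^\top J\chi]^{-1}\nabla_u(f\circ\chi).$$

Consequently $\Gamma:=\bar U^\top\gamma$ is $C^1$, with

$$\Gamma(0)=0,\qquad D\Gamma(0)=H:=\nabla_u^2(f\circ\chi)(0).$$

We call $H$ the *$\mathcal U$-Hessian*, and $\bar x$ a *strict saddle* if $H$ has a negative eigenvalue.

In the chart, a step of length $t$ with piece $i$ has the form

$$u^+=u-tA_i(z,t),\qquad v^+=v-tG_i(z,t),\tag{3}$$

where $(A_i,G_i)=\int_0^1Dz\big(x-st\nabla f_i(x)\big)\nabla f_i(x)\,ds$. The map $A_i$ is $C^1$, the map $G_i$ is $C^2$, and

$$A_i((u,0),0)=\Gamma(u),\qquad G_i(0,0)=b_i.\tag{4}$$

**Proposition 2.2.** *If* (S1) *holds and the vectors $\nabla f_i(\bar x)$ are pairwise distinct, then* (S2) *holds. In particular, let $f=\max\{f_0,\dots,f_m\}$ near $\bar x$, with all pieces $C^3$ and active at $\bar x$. If the $\nabla f_i(\bar x)$ are affinely independent (strong transversality) and $0\in\operatorname{ri}\overline\partial f(\bar x)$, then $f$ has track structure at $\bar x$.*

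*Proof.* Take $S=\bigcup_{i\ne j}\{f_i=f_j\}$. Off $S$ the active index is unique and locally constant. The function $f_i-f_j$ vanishes for $v=0$, so its $u$-derivative is $O(|v|)$. Its $v$-derivative is close to $b_i-b_j\ne0$. Moving $v$ along $b_i-b_j$ gives (a). The fibers of $\{f_i=f_j\}$ are uniformly Lipschitz graphs over a hyperplane, which gives (b).

For the max function, $\mathcal M=\{f_0=\dots=f_m\}$ satisfies (S1). The multipliers representing $0$ are unique and positive [16, Lemma 2.1], so (S3) holds. □

Call $f$ *piecewise $C^3$ semialgebraic* if it is continuous and semialgebraic, and $f(x)\in\{f_i(x)\}$ for finitely many semialgebraic $C^3$ functions $f_i$ on $\mathbb R^n$. Such a function satisfies (A1). Write $f_w(x):=f(x)-\langle w,x\rangle$.

**Proposition 2.3.** *Let $f$ be piecewise $C^3$ semialgebraic. For almost every $w$, the function $f_w$ has finitely many critical points. At each of them it has track structure with a nonsingular $\mathcal U$-Hessian.*

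*Proof.* By [15], there is a finite semialgebraic $C^3$ Verdier stratification of $\mathbb R^n$ compatible with the sets $\{f=f_i\}$. Thus, if a stratum $\mathcal M$ meets the closure of a stratum $Y$, it lies in that closure. In that case, for $y\in\mathcal M$ and $x\in Y$ near any given point of $\mathcal M$, each unit vector of $T_y\mathcal M$ is within $C|x-y|$ of $T_xY$.

Let $S$ be the union of the strata of dimension less than $n$. Assign to each open stratum a piece that equals $f$ on it. For a point $\bar x$ of a stratum $\mathcal M$, let $I$ consist of the pieces assigned to the open strata whose closures contain $\mathcal M$. Then (S1) holds by continuity.

Choose the chart to be semialgebraic. The Verdier inequality is preserved by $C^2$ charts. Hence, at each $(u,v)\in S$ near $0$ and for each vector $e$, the stratum through $(u,v)$ has a tangent vector $(e,\zeta)$ with $|\zeta|\le C|v||e|$.

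The viability theorem [1, Ch. 4] says that an upper semicontinuous inclusion with compact convex values has local solutions in a locally closed set whenever its values meet the tangent cones of that set. Apply it on $S$ to $\dot u=e$, $|\dot v|\le C|v||e|$, with $e$ the prescribed displacement of $u$. Gronwall's inequality gives (S2)(a).

The same tangent vectors show that $u$ is a submersion on each nearby stratum. So the $S_u$ form a semialgebraic family of sets of dimension at most $m-1$. Condition (S2)(b) is the standard uniform covering bound for such families [19, Ch. 5].

For each stratum and each choice of at most $m$ pieces, consider the convex combinations of their gradients at points of $\mathcal M$. They form a semialgebraic set of dimension at most $(n-m)+(m-1)<n$. For $w$ outside these finitely many sets, (S3) holds at every critical point of $f_w$.

Finally, apply Sard's theorem to the map $(y,\nu)\mapsto\nabla f_i(y)+\nu$ on the normal bundle of each stratum. For almost every $w$, all critical points of $f_w|_{\mathcal M}$ are nondegenerate. They then form a discrete semialgebraic set, which is finite and contains the critical points of $f_w$ in $\mathcal M$. □

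## 3 Primal results

In Sections 3 and 4, $f$ has track structure at $\bar x$. If $m=0$, the variable $v$ is absent, this section is not needed, and we put $L=1$ below.

Let $\mu>0$ be the least distance from $0$ to any of the sets $\operatorname{conv}\{b_i:i\in I'\}$ that do not contain $0$. We first show that a trajectory which stays near $\bar x$ must stay within a few steps of the track. This holds even if $f$ decreases in some normal directions.

**Lemma 3.1.** *There are $\rho_0,\bar\eta,C_0>0$ with the following property. If $\lim\eta_k<\bar\eta$ and $z_k\in B_{\rho_0}\setminus S$ for all large $k$, then $|v_k|<C_0\eta_k$ for all large $k$.*

*Proof.* We use two facts on continuous selections of finitely many $C^1$ functions [18, Ch. 4]. On a convex set, such a selection inherits any common Lipschitz constant of the pieces. It also has a first order expansion at each point, given by a continuous selection of their differentials.

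Apply the first fact to $u\mapsto f(u,v)-f(u,0)$, whose pieces are $C|v|$-Lipschitz, and the second to $v\mapsto f(0,v)$. This gives

$$f(u,v)-f(u,0)=\sigma(v)+o(|v|)\qquad\text{as }(u,v)\to0,\tag{5}$$

where $\sigma$ is a positively homogeneous Lipschitz selection of the functions $\langle b_i,\cdot\rangle$.

*Step 1: the limiting inclusion.* Put $\Phi(y):=\operatorname{conv}\{b_i:\langle b_i,y\rangle=\sigma(y)\}$ and $T:=2/\mu$. We claim that a solution of $\dot y\in-\Phi(y)$ on $[-T,T]$ with $|y|\le1$ satisfies $y(0)=0$.

The Lipschitz function $\sigma(y)-\langle b_i,y\rangle$ of time has derivative zero almost everywhere on its zero set. Taking convex combinations gives $\frac d{ds}\sigma(y)=-|\dot y|^2$ almost everywhere. So $q:=|y|^2/2$ satisfies

$$\dot q=-\sigma(y),\qquad \ddot q=|\dot y|^2 .$$

By (2), $0\notin\Phi(y)$ when $y\ne0$, and then $|\dot y|\ge\mu$. Suppose $y(0)\neq0$. In one of the two time directions the convex function $q$ is nondecreasing. In that direction $\ddot q\ge\mu^2$, so $q\ge\mu^2T^2/2=2$ at the endpoint. This contradicts $|y|\le1$.

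*Step 2: a discrete version.* There are $\rho_0,\kappa>0$ for which the following holds. Suppose $r\le\rho_0$, and a stretch of iterates lies in $B_{\rho_0}\setminus S$ with $|v_j|\le r$ and $t_j\le\kappa r$. If its steps before an index $k$ add up to at least $Tr$, and so do its steps from $k$ on, then $|v_k|\le r/2$.

Otherwise, take counterexamples with $\rho_0,\kappa\to0$. Interpolate $v_j/r$ linearly, with time increments $t_j/r$ and with index $k$ at time $0$. A subsequence converges uniformly on $[-T,T]$ to a curve $y$ with $|y|\le1$ and $|y(0)|\ge1/2$.

By (3) and (4), the velocities are $-b_{\iota(z_j)}+o(1)$. By (5), $\langle b_{\iota(z_j)},v_j/r\rangle=\sigma(v_j/r)+o(1)$. So near any time $s$, eventually only generators of $\Phi(y(s))$ are used. Therefore $\dot y\in-\Phi(y)$, contrary to Step 1.

*Step 3: iteration.* Put $C_1:=(1+\varepsilon)/\kappa$, $\bar\eta:=\rho_0/C_1$ and $n_0:=\lceil2TC_1\rceil$. Choose $j_0$ such that, for $k\ge j_0$, we have $z_k\in B_{\rho_0}\setminus S$, $\eta_k<\bar\eta$ and $\eta_{k+n_0}\ge\eta_k/2$. Start with $r_0=\rho_0$. Let $j_{l+1}$ be the first index with $\sum_{j_l\le j<j_{l+1}}\eta_j\ge Tr_l$, and put

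$$r_{l+1}:=\max\{r_l/2,\ C_1\eta_{j_{l+1}}\}.$$

By Step 2 and induction, $|v_k|\le r_l$ for all $k\ge j_l$.

The nominal steps of stage $l$ add up to at most $(T+1/C_1)r_l$. Since $\sum\eta_k=\infty$, the radii cannot be halved forever. So $r_l=C_1\eta_{j_l}$ for some $l$. Then $j_{l+1}-j_l\le n_0$, and the same equality holds at stage $l+1$. Hence $|v_k|\le2C_1\eta_k$ for all large $k$, and $C_0=3C_1$ works. □

Fix $\rho\le\rho_0$, to be decreased later. Call an iterate $z_k$ *confined* if

$$z_k\in B_\rho\setminus S\qquad\text{and}\qquad|v_k|<C_0\eta_k.$$

From now on, statements are understood to hold for $\rho$ and $\bar\eta$ small and $k$ large, with $\eta_k<\bar\eta$. The constants $c$ and $C$ do not depend on these choices. The symbol $o(1)$ denotes a quantity that these choices make uniformly as small as we wish.

Fix an integer $L>8C_0/\mu$. Call a word $(i_0,\dots,i_{L-1})$ in $I$ *spanning* if the vectors $b_{i_j}$ span $\mathbb R^m$.

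**Lemma 3.2.** *If $z_k,\dots,z_{k+L}$ are confined, then $(\iota(z_k),\dots,\iota(z_{k+L-1}))$ is spanning.*

*Proof.* If not, then by (2) the convex hull of these $b_i$ misses $0$. Some unit vector then has inner product at least $\mu$ with each of them, and at least $\mu/2$ with each corresponding $G_i$. Hence $2C_0\eta_k\ge|v_{k+L}-v_k|\ge L\mu\eta_k/4$, a contradiction. □

The next lemma measures neighborhoods of the switching set when $u$ depends on $v$.

**Lemma 3.3.** *Fix $\Lambda>0$. Let $r$ be small, and let $\psi$ be a $\Lambda$-Lipschitz map from a set $D\subset\{|v|\le r\}$ to a small neighborhood of $u=0$. Then, for every $\delta>0$, the set $Z(\delta):=\{v\in D:\operatorname{dist}(v,S_{\psi(v)})\le\delta\}$ has volume at most $Cr^m(\delta/r+\sqrt\delta)$.*

*Proof.* We may assume $\delta\le r$. Let $N(\delta)$ be the least number of sets of diameter at most $\delta$ that cover $Z(\delta)$. Clearly $N(r)\le C$.

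Suppose $r\delta'\le\delta\le\delta'\le r$. Let $Q\subset Z(\delta')$ have diameter at most $\delta'$, and take $v_0\in Q$. By (S2)(a), each point of $Q\cap Z(\delta)$ is within $\delta+Cr\delta'\le C\delta$ of the single fiber $S_{\psi(v_0)}$. So (S2)(b) gives

$$N(\delta)\le C_2(\delta'/\delta)^{m-1}N(\delta')$$

for a constant $C_2\ge1$.

We can pass from scale $r$ to scale $\delta$ in $j$ such steps. Here $j=1$ if $\delta\ge r^2$, and $j\le2+\log(r^2/\delta)/\log(1/r)$ otherwise. For $r\le C_2^{-2}$ this gives $C_2^{\,j}\le C_2^2\max\{1,r/\sqrt\delta\}$. The volume is at most $CN(\delta)\delta^m\le CC_2^{\,j}r^{m-1}\delta$, and the bound follows. □

## 4 Primal-dual results

Fix an index $k$ and a spanning word, and write $\eta=\eta_k$. Choose, by a fixed rule, a set $J$ of $m$ positions such that $(b_{i_j})_{j\in J}$ is a basis.

For $z\in B_{2\rho}$ and $\tau\in[\frac12,2+\varepsilon]^L$, define the *formal trajectory* $Z_j=(U_j,V_j)$, $0\le j\le L$. It starts at $z$ and applies (3) with pieces $i_j$ and steps $t_j=\eta_{k+j}\tau_j$, whether or not these pieces are active. Then

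$$V_L=v-\eta F(z,\tau),\qquad F(z,\tau):=\sum_j\frac{\eta_{k+j}}{\eta}\,\tau_j\,G_{i_j}(Z_j,t_j).$$

In the original coordinates each step is a $C^2$ map. Hence $F$ is $C^2$ with uniformly bounded derivatives up to order two. Also $\partial_\tau Z_j=O(\eta)$, so

$$\partial_{\tau_J}F=[\,b_{i_j}\,]_{j\in J}+o(1).\tag{6}$$

In particular, when $\tau$ and $\tilde\tau$ differ only in the positions $J$,

$$|F(z,\tau)-F(z,\tilde\tau)|\ge c|\tau-\tilde\tau|.\tag{7}$$

The first consequence is that confined iterates rarely come close to $S$.

**Lemma 4.1.** *Conditionally on the trajectory up to $z_k$, the probability that $z_k,\dots,z_{k+L}$ are confined and $\operatorname{dist}(v_{k+L},S_{u_{k+L}})\le\delta$ is at most $C(\delta/\eta_k+\sqrt\delta)$.*

*Proof.* By Lemma 3.2, it suffices to treat each of the finitely many spanning words. Freeze the $\tau_j$ with $j\notin J$. By (6) and (7), the map $\tau_J\mapsto V_L$ is injective, and $V_L$ has density at most $C\eta^{-m}$. Since $\partial_\tau U_L=O(\eta)$, (7) also shows that $U_L$ is a $C$-Lipschitz function of $V_L$. Apply Lemma 3.3 with $r=C_0\eta$. □

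The second consequence is that the effect of a tangential displacement on $v$ can be cancelled exactly.

**Lemma 4.2.** *Let $z\in B_\rho$ and $z'=z+(d,0)$, with $|d|$ small. For each $\tau\in(1,1+\varepsilon)^L$ there is a unique $\tau'\in[\frac12,2+\varepsilon]^L$, equal to $\tau$ outside $J$, with $V_L(z',\tau')=V_L(z,\tau)$. It is a $C^1$ function of $(z,d,\tau)$. With primes denoting the formal trajectory of $(z',\tau')$, the following hold:*

(i) *the map $\tau\mapsto\tau'$ is injective, $|\tau'-\tau|\le C|d|$, and $|\det\partial_\tau\tau'-1|\le C|d|$;*

(ii) *$|Z_j'-Z_j-(d,0)|\le C\eta|d|$ for $0\le j\le L$;*

(iii) *$U_L'-U_L=d-\big(\sum_jt_j\big)Hd+o(1)\,\eta|d|$.*

*Proof.* The equation is $F(z',\tau')=F(z,\tau)$, and its residual at $\tau'=\tau$ is $O(|d|)$. By (6), the contraction principle gives a solution with $|\tau'-\tau|\le C|d|$. Uniqueness and injectivity follow from (7), and smoothness follows from the implicit function theorem. Moreover,

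$$\det\partial_\tau\tau'=\frac{\det\partial_{\tau_J}F(z,\tau)}{\det\partial_{\tau_J}F(z',\tau')}=1+O(|d|).$$

This proves (i). Item (ii) follows from (3) by induction over the $L$ steps.

For (iii), write

$$U_L'-U_L=d-\sum_j(t_j'-t_j)A_{i_j}(Z_j',t_j')-\sum_jt_j\big[A_{i_j}(Z_j',t_j')-A_{i_j}(Z_j,t_j)\big].$$

By (4), every piece satisfies $A_i(0,0)=0$ and $\partial_uA_i(0,0)=H$. So the first sum is $o(1)\eta|d|$. By (i) and (ii), each bracket is $Hd+o(1)|d|$. □

Now let $\bar x$ be a strict saddle. Write $d=d_-+d_+$ according to the negative and nonnegative eigenspaces of $H$. Choose $\lambda>0$ so that all negative eigenvalues are at most $-3\lambda$, and put $\mathcal K:=\{d:|d_+|\le|d_-|\}$.

Suppose that $d\in\mathcal K$ and $\hat d=d-hHd+\zeta$, where $0<h\le1/\|H\|$ and $|\zeta|\le\lambda h|d_-|$. Then $|\hat d_+|\le(1+\lambda h)|d_-|$, and

$$|\hat d_-|\ge(1+2\lambda h)|d_-|,\qquad\hat d\in\mathcal K.\tag{8}$$

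This applies to the displacement in Lemma 4.2(iii), however small it is. A displacement that exceeds a fixed multiple of the step grows without any compensation.

**Lemma 4.3.** *Let $\bar x$ be a strict saddle. There is $R>0$ with the following property. Suppose two trajectories use the same steps from index $k$ on, and $d=u_k'-u_k$ satisfies $d\in\mathcal K$ and $|d_-|\ge R\eta_k$. Then they cannot both be confined at all indices from $k$ on.*

*Proof.* For a confined iterate, (3) and (4) give $u_{j+1}=u_j-t_j\Gamma(u_j)+O(\eta_j^2)$. So the difference $d_j$ of two confined trajectories satisfies

$$|d_{j+1}-d_j+t_jHd_j|\le o(1)\,t_j|d_j|+C_3\eta_j^2 .$$

Take $R=2C_3/\lambda$. Since $\eta_j$ is nonincreasing, (8) applies inductively at every $j\ge k$. Hence $|d_j|\to\infty$, which is impossible in $B_\rho$. □

## 5 Avoidance of saddle points

The compensated trajectory is a true trajectory only if its formal pieces are the active ones. The next lemma, a one-sided analogue of the Lovász local lemma, will show that this happens with probability bounded away from zero.

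**Lemma 5.1.** *Let $(\mathcal F_l)$ be a filtration, let $X_l\in\mathcal F_{l+1}$ be events, and put $q_l:=P(X_l\mid\mathcal F_l)$. Suppose $P(X_{l+1}\mid\mathcal F_l)\le p_l\le1/4$, where $p_l$ is $\mathcal F_l$-measurable and $\sum p_l\le C_*$ for a constant $C_*$. Let $Y_l:=\max\{0,1-2q_l\}$ if none of $X_0,\dots,X_{l-1}$ occurs, and $Y_l:=0$ otherwise. Then, for every $j$,*

$$P(\text{no }X_l\text{ occurs}\mid\mathcal F_j)\ge e^{-4C_*}Y_j .$$

*Proof.* If none of $X_0,\dots,X_{l-1}$ occurs, then $Y_{l+1}\ge1-\mathbf 1_{X_l}-2q_{l+1}$. On that event,

$$\mathbb E(Y_{l+1}\mid\mathcal F_l)\ge1-q_l-2p_l\ge(1-2q_l)(1-2p_l).$$

Since $Y_{l+1}\ge0$, we get $\mathbb E(Y_{l+1}\mid\mathcal F_l)\ge e^{-4p_l}Y_l$ everywhere. Thus $Y_l\exp(4\sum_{i<l}p_i)$ is a submartingale, and $\mathbb E(Y_l\mid\mathcal F_j)\ge e^{-4C_*}Y_j$ for $l\ge j$. Let $l\to\infty$. □

**Theorem 5.2.** *Assume* (A1) *and* (A2)*, and let $f$ have track structure at a strict saddle $\bar x$. There are a neighborhood $B$ of $\bar x$ and $\bar\eta>0$, depending only on $f$, $\bar x$ and $\varepsilon$, such that $\lim\eta_k<\bar\eta$ implies*

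$$P(x_k\in B\text{ for all large }k)=0.$$

*Proof.* Take $B=B_\rho$ and fix a large $K$. Consider the space of sequences $\omega=(z_K,\tau_K,\tau_{K+1},\dots)$, with $z_K$ now uniform on $B_\rho$. Let $E$ be the event that $z_k$ is confined for all $k\ge K$. By Lemmas 2.1 and 3.1, it suffices to prove that $P(E)=0$ for every large $K$.

Put $k_l:=K+lL$. Block $l$ consists of the indices $k_l\le k<k_{l+1}$. Let $\mathcal F_l$ be generated by $z_K$ and the $\tau_k$ with $k<k_l$. Let $E_l\in\mathcal F_l$ be the event that $z_K,\dots,z_{k_l}$ are confined. Each $E_l$ is open in the finitely many coordinates on which it depends, and $E_l\downarrow E$.

*Step 1: a companion trajectory.* Let $e$ be a unit eigenvector of $H$ with negative eigenvalue. For small $s>0$, put $d_0=se$ and $z_K'=z_K+(d_0,0)$.

Suppose $z'_{k_l}=z_{k_l}+(d_l,0)$ has been constructed, and put $\theta_l:=|(d_l)_-|/\eta_{k_l}$. There are three cases.

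- If $\theta_l\ge R$, set $N=l$ and stop.
- If $\theta_l<R$ and $\omega\notin E_{l+1}$, set $N=\infty$ and stop.
- Otherwise, the word of the original trajectory in block $l$ is spanning. Apply Lemma 4.2 with this word to define $\tau_k'$ and $z_k'$ through the block. It ends at $z'_{k_{l+1}}=z_{k_{l+1}}+(d_{l+1},0)$.

By Lemma 4.2(iii) and (8),

$$d_l\in\mathcal K,\qquad\theta_{l+1}\ge(1+2\lambda\eta_{k_l})\theta_l,\qquad|d_{l+1}|\le2|d_l|.\tag{9}$$

For $l<N$ we have $|d_l|\le2R\eta_{k_l}$, so the smallness required in Lemma 4.2 holds. Since $\sum_l\eta_{k_l}=\infty$, $N$ is finite on $E$.

Put $a_l:=\eta_{k_l}\sqrt{\theta_l}$ if $d_l$ is defined and $l<N$, and $a_l:=0$ otherwise. This variable is $\mathcal F_l$-measurable. By (9), $a_l\le(2/\lambda)(\sqrt{\theta_{l+1}}-\sqrt{\theta_l})$ whenever $d_{l+1}$ is defined. Telescoping all but the last nonzero term gives

$$\sum_la_l\le C,\qquad a_l\le\sqrt R\,\bar\eta,\qquad|d_l|\le Ca_l\ \text{ when }a_l>0.\tag{10}$$

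These bounds are independent of $s$.

*Step 2: the companion is often a true trajectory.* Let $X_l$ be the event that $\omega\in E_{l+1}$, $l<N$, and some $k$ in block $l$ satisfies

$$\operatorname{dist}(\tau_k,\{1,1+\varepsilon\})\le C_4|d_l|\qquad\text{or}\qquad\operatorname{dist}(v_k,S_{u_k})\le C_4\eta_{k_l}|d_l|.$$

Here $C_4$ is a large constant. Suppose block $l$ is constructed and $X_l$ does not occur. Then $\tau_k'\in(1,1+\varepsilon)$ throughout the block.

Also, the segment from $z_k$ to $z_k'$ misses $S$. Indeed, if it contained $(\tilde u,\tilde v)\in S$, then (S2)(a) and Lemma 4.2(ii) would give

$$\operatorname{dist}(v_k,S_{u_k})\le|v_k-\tilde v|+C|\tilde v||u_k-\tilde u|\le C\eta_{k_l}|d_l|,$$

which is excluded for large $C_4$. Hence $\iota(z_k')=\iota(z_k)$, and the formal steps are true steps of (1).

We now estimate $P(X_{l+1}\mid\mathcal F_l)$. By (9), the thresholds in $X_{l+1}$ are at most $2C_4|d_l|$ and $\delta:=2C_4\eta_{k_l}|d_l|$. Both are $\mathcal F_l$-measurable. Every $k$ in block $l+1$ has $k-L\ge k_l$, so Lemma 4.1 can be applied from index $k-L$. When $a_l>0$ this gives

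$$P(X_{l+1}\mid\mathcal F_l)\le C\big(|d_l|+\sqrt{\eta_{k_l}|d_l|}\big)\le Ca_l .$$

When $a_l=0$, the event $X_{l+1}$ cannot occur. By (10), Lemma 5.1 applies with $p_l=Ca_l$ and with $C_*$ independent of $s$.

Let $D_s$ be the part of $E$ on which no $X_l$ occurs. For fixed $l$, we have $P(X_l)\to0$ as $s\to0$, because $|d_l|\le2^ls$ and $S$ is closed. Hence $\mathbb EY_j\to1$ for fixed $j$. Integrating the conclusion of Lemma 5.1 over $E_j$ gives

$$\liminf_{s\to0}P(D_s)\ge e^{-4C_*}P(E_j)-P(E_j\setminus E).$$

Letting $j\to\infty$, we obtain

$$\liminf_{s\to0}P(D_s)\ge e^{-4C_*}P(E).\tag{11}$$

*Step 3: the change of variables.* For $\omega\in D_s$, define $T_s\omega:=(z_K',\tau_K',\tau_{K+1}',\dots)$, with $\tau_k':=\tau_k$ for $k\ge k_N$. The true trajectory of $T_s\omega$ equals the companion up to index $k_N$. By Lemma 4.3,

$$T_s(D_s)\cap E=\emptyset.\tag{12}$$

The map $T_s$ is injective. Indeed, $T_s\omega$ determines $z_K$ and its own trajectory. Suppose $z_{k_l}$ has been recovered. Then $d_l$ is known, and so we know whether $l=N$. If $l<N$, the word in block $l$ can be read from the primed trajectory. Lemma 4.2(i) then recovers the original steps of that block.

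Partition $D_s$ according to the value of $N$ and the words in the blocks before $N$. There are countably many parts. On each part, $T_s$ is the restriction of a $C^1$ map that changes only finitely many coordinates. Its Jacobian matrix is block triangular. By Lemma 4.2(i) and (10), its determinant is at least

$$\prod_{l<N}(1-C|d_l|)\ge c_*>0,$$

with $c_*$ independent of $s$.

*Step 4: conclusion.* Fix $j$, and put $D_{s,j}:=\{\omega\in D_s:T_s\omega\in E_j\}$. As $s\to0$, the change in the coordinates that define $E_j$ tends to zero. Since $E_j$ is open and contains $E$, dominated convergence gives $P(D_s\setminus D_{s,j})\to0$.

By (12), $T_s$ maps $D_{s,j}$ into $E_j\setminus E$. Injectivity, the change of variables formula and (11) now give

$$P(E_j\setminus E)\ge c_*\liminf_{s\to0}P(D_{s,j})\ge c_*e^{-4C_*}P(E).$$

The left side tends to zero as $j\to\infty$. Thus $P(E)=0$. □

The theorem allows $H$ to be singular, so the saddles need not be isolated.

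**Corollary 5.3.** *Assume* (A1) *and* (A2)*, with $\eta_k\to0$. For almost every sequence $(\tau_k)$, there is a Lebesgue null set of starting points outside which* (1) *does not converge to any strict saddle at which $f$ has track structure.*

*Proof.* Countably many of the open neighborhoods from Theorem 5.2 cover all such saddles. Take $x_0$ Gaussian and apply Fubini's theorem. □

We can now give the global result, in which the structure conditions no longer appear as assumptions.

**Theorem 5.4.** *Let $f$ be piecewise $C^3$ semialgebraic. For almost every $w\in\mathbb R^n$ the following holds. Apply* (1) *to $f_w$ under* (A2)*, with $\eta_k\to0$. Then, almost surely, either the iterates are unbounded, or they converge to a critical point $\bar x$ at which $f_w$ has track structure with positive definite $\mathcal U$-Hessian. If $f$ is subdifferentially regular at $\bar x$, then $\bar x$ is a strict local minimizer of $f_w$.*

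When $\mathcal U=\{0\}$, the condition on the Hessian is vacuous.

*Proof.* Take $w$ as in Proposition 2.3. For a locally Lipschitz semialgebraic function and vanishing nonsummable steps, every accumulation point of a bounded subgradient sequence is critical [4]; see also [9]. The accumulation set is connected, because $x_{k+1}-x_k\to0$. There are finitely many critical points, so a bounded sequence converges to one of them. By Theorem 5.2, the limit is almost surely not a strict saddle. Its $\mathcal U$-Hessian is nonsingular, and hence positive definite.

Suppose $f$ is subdifferentially regular at $\bar x$. Then the function $\sigma$ in (5), written for $f_w$, is the support function of $\bar V^\top\overline\partial f_w(\bar x)$. This polytope contains $0$. By (2), $0$ lies in none of its supporting hyperplanes, so $\sigma(v)\ge c|v|$. By (5),

$$f_w(u,v)-f_w(0,0)\ge c(|u|^2+|v|)$$

near $0$. □

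For example, take a finite maximum of polynomials, or a sum of absolute values of polynomials. For almost every $w$, almost every step sequence as in Theorem 5.4, and almost every starting point, a bounded subgradient sequence converges to a local minimizer.

## 6 Two examples

In both examples $(u,v)$ are the standard coordinates of $\mathbb R^2$, the track is the $u$-axis, and the origin is a strict saddle. We fix $0<p<1$ and a large $K$, and ignore trajectories that hit a kink, which form a null set. Here $o(\cdot)$ refers to $k+K\to\infty$.

**Example 6.1: (S2) cannot be dropped.** Let

$$f(u,v)=(1+|u|)|v|-\tfrac12u^2 .$$

Conditions (S1) and (S3) hold, but the switching set contains the $v$-axis. Take $\eta_k=(k+K)^{-p}$ and $\varepsilon\le1$.

While $|u_k|\le1$, the bound $|v_k|\le5\eta_k$ is preserved, and $|v_k|+|v_{k+1}|\ge\eta_k$. Also $u_{k+1}=(1+t_k)u_k-t_k|v_k|\operatorname{sign}u_k$.

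Suppose $|u_k|\le\eta_k/10$. If $u$ changes sign in the next two steps, then $|u_{k+2}|=O(\eta_k^2)$. Otherwise $|u_{k+2}|\le|u_k|-\eta_k^2/2$. Since $\eta_k-\eta_{k+2}=o(\eta_k^2)$, both cases give $|u_{k+2}|\le\eta_{k+2}/10$. So the saddle attracts an open set of starting points for every sequence $(\tau_k)$.

**Example 6.2: exceptional step sequences exist.** With $\lambda=10^{-5}$, let

$$f(u,v)=(1-u/8)|v|+uv+4v^2-\tfrac\lambda2u^2 .$$

Near the origin this is a strongly transversal maximum of two quadratics, and Proposition 2.2 applies. Use the exact steps $t_k=(k+K)^{-p}$, and put

$$a_k=\frac{u_k}{t_k},\qquad y_k=\frac{v_k}{t_k(1-u_k/8)},\qquad\xi_k=y_k-\tfrac12\operatorname{sign}y_k .$$

While $a_k$ and $y_k$ are bounded,

$$a_{k+1}=a_k+t_k\big(\lambda a_k+|y_k|/8-y_k\big)+o(t_k),$$
$$y_{k+1}=y_k-\operatorname{sign}y_k-t_k(a_k+8y_k)+o(t_k).$$

If $|y_0|<1$, then $|\xi_k|\le\frac12+o(1)$, $y_k+y_{k+1}=2\xi_k+o(1)$, and $|y_k|+|y_{k+1}|=1+o(1)$. Hence, for a $1$-periodic $C^1$ function $\psi$, the quantity $a+\psi(\xi)$ changes over two steps by $2t_k\big(Q_\psi(a_k,\xi_k)+o(1)\big)$, where

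$$Q_\psi(a,\xi)=\lambda a+\tfrac1{16}-\xi-\psi'(\xi)(a+8\xi).$$

We define two such functions on $[-\frac12,\frac12]$, both vanishing at $0$.

- Let $\psi_1'=(\beta-1)/8$, where $\beta\ge0$ is continuous, is supported in $(\frac14,\frac12)$, and has integral $1$. Then $|\psi_1|\le\frac18$. For $-2\le a\le-1$,
$$Q_{\psi_1}=\lambda a+\tfrac1{16}+\tfrac a8-\beta(\xi)\big(\xi+\tfrac a8\big)\le-\tfrac1{16}.$$
- Let $\psi_2'=10^{-3}\big(\xi-\frac1{32}+\max\{0,-16\xi-7\}\big)$. This function has mean zero and equal values at $\pm\frac12$, and $|\psi_2|\le10^{-3}$. For $|a+1000|\le1$ we have $Q_{\psi_2}\ge\frac1{32}-0.013>0$.

It follows that the two inequalities $a+\psi_1(\xi)<-\frac32$ and $a+\psi_2(\xi)>-1000$ are preserved along the even iterates. They keep $a_k$ bounded, so $x_k\to0$ from an open set of starting points. Thus "almost every sequence" cannot be replaced by "every sequence" in Corollary 5.3.

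## 7 Concluding remarks

Proximal methods feel negative $\mathcal U$-curvature because their iterates lie on the primal track. Theorem 5.2 shows that, under track structure, subgradient iterates with random step lengths feel it too, although they never reach the track. Two features of the $\mathcal{VU}$-decomposition are responsible. The gradients met in a bounded number of steps span $\mathcal V$, so the step lengths control the motion across the track. All pieces share one $C^1$ dual track, so the remaining tangential motion is governed by a single Hessian.

The results give no bound on the time needed to escape. Without subdifferential regularity they give minimality along the track only. We do not know whether (S3) can be weakened to $0\in\operatorname{ri}\overline\partial f(\bar x)$ for all polyhedral subdifferentials. Maximum eigenvalue functions also remain open, because consecutive subgradients of such a function need not span $\mathcal V$.

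## REFERENCES

[1] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, 1984.

[2] P. Bianchi, W. Hachem, and S. Schechtman, *Convergence of constant step stochastic gradient descent for non-smooth non-convex functions*, Set-Valued Var. Anal., 30 (2022).

[3] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, arXiv:2108.02072.

[4] J. Bolte, E. Pauwels, and R. Ríos-Zertuche, *Long term dynamics of the subgradient method for Lipschitz path differentiable functions*, arXiv:2006.00098.

[5] Z. Cai, L. Lai, and T. Li, *Global convergence of the subgradient method for robust signal recovery*, arXiv:2601.10062.

[6] P. Cheridito, A. Jentzen, and F. Rossmannek, *Gradient descent provably escapes saddle points in the training of shallow ReLU networks*, J. Optim. Theory Appl., 203 (2024).

[7] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022).

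[8] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020).

[10] M. Hairer and J. C. Mattingly, *Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing*, Ann. of Math., 164 (2006).

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, Conference on Learning Theory, 2016.

[12] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002).

[13] J. Li, *Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions*, arXiv:2610.11298.

[14] S. Li and J. Hu, *Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance*, arXiv:2610.07777.

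[15] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998).

[16] R. Mifflin and C. Sagastizábal, *$\mathcal{VU}$-smoothness and proximal point results for some nonconvex functions*, Optim. Methods Softw., 19 (2004).

[17] I. Panageas, G. Piliouras, and X. Wang, *First-order methods almost always avoid saddle points: the case of vanishing step-sizes*, Advances in Neural Information Processing Systems, 2019.

[18] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer-Verlag, 2004.
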